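# The Limits of Safe Linear Thompson Sampling with Dynamic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Linear Thompson Sampling (Safe-LTS), due to Moradipari, Amani, Alizadeh and Thrampoulidis, maximizes a randomly perturbed reward over a conservative estimate of the safe set. With confidence radius $\beta$ and safety threshold $C$, its regret is $\widetilde O(\beta d\sqrt T/C)$. Its authors ask what is gained by varying the size of the perturbation over time. We study this question for rotation-invariant perturbations. On star-convex action sets, where their analysis still applies, nothing is gained: one noiseless instance forces regret $\widetilde\Omega(\beta d\sqrt T/C)$ however the sizes are chosen. On convex sets, the factor $d$ drops to $d^{3/4}$ for an IID mixture of sizes and to $d^{1/2}$ for data-dependent sizes, up to an additive term governed by the actual estimation error. The exponent $1/2$ is optimal. The exponent $3/4$ is optimal among data-independent schedules when the algorithm may start from logged data.

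## 1 Introduction

A learner that must respect an unknown constraint in every round has two reasons to explore. It must find good actions, and it must enlarge the set of certified actions until that set contains them. Moradipari et al. [1] showed that linear Thompson sampling (LTS) does both if its perturbation is inflated by a factor of order $1/C$. Their algorithm, Safe-LTS, has regret $\widetilde O(d^{3/2}\sqrt T/C)$.

They also suggest that the inflation is needed only at first. A linearly decaying perturbation does better in their simulations, and they leave the theory of such *dynamic noise* open. We show that its value depends on a property their proof does not use: whether two different actions can be mixed.

### 1.1 Safe Stochastic Linear Bandit Model

**Reward function.** In round $t$ the learner plays $x_t$ from a known compact set $\mathcal D_0\subset\mathbb R^d$ and observes $r_t=x_t^\top\theta_\star+\xi_t$.

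**Safety constraint.** An action is safe if $x^\top\mu_\star\le C$, where $C>0$ is known. The learner also observes $w_t=x_t^\top\mu_\star+\zeta_t$. Both $\theta_\star$ and $\mu_\star$ are unknown.

**Regret.** Let $x_\star$ be a best safe action and $J=x_\star^\top\theta_\star$. The regret is $R(T)=\sum_{t\le T}(J-x_t^\top\theta_\star)$.

### 1.2 Contributions

- On star-convex sets, the bound of [1] is tight in $d$, $T$ and $C$ simultaneously, up to logarithms, for every choice of perturbation sizes (Theorem 3.1).
- On convex sets, we identify a second way in which the safe set expands. A favorable sample that fails to be optimistic must still measure the optimal action. This yields better noise distributions (Theorem 3.2).
- We prove matching lower bounds on convex sets (Theorems 3.3 and 3.4). We also show that the linear decay proposed in [1] does not improve the worst-case order.

The table gives the best attainable regret in units of $\beta\sqrt T/C$, up to logarithms.

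| Size of the perturbation | Star-convex | Convex |
|---|---|---|
| Constant | $d$ | $d$ † |
| Any schedule fixed in advance | $d$ | $d^{3/4}$ † |
| Data-dependent | $d$ | $d^{1/2}$ |

The two improved upper bounds require the actual estimation error to be small compared with $\beta$; see Section 4.3. The lower bounds marked † start the algorithm from logged safe data.

### 1.3 Related Work

**Safety -** Regret under unknown stage-wise linear constraints was first studied in [4]. Optimistic algorithms with an inflated bonus attain $\widetilde O(\beta\sqrt{dT}/C)$ on star-convex sets, but solve a nonconvex problem in each round [5, 6]. The sampler of [7] attains $\widetilde O(d^{3/2}\sqrt T/C)$. It chooses its direction without the conservative set, so our lower bounds do not cover it. General lower bounds include $\max\{d\sqrt T,C^{-2}\}$ [5] and $\sqrt T$ on polytopes [8]. We know of no earlier lower bound matching the guarantee of Safe-LTS.

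**Thompson Sampling -** The analysis in [1] extends the optimism argument of [3]. Without constraints, too little inflation can fail through estimation bias [9], and large inflation has its own cost [10]. The extra $\sqrt d$ can be avoided on smooth, strongly convex sets [11] or with a different sampler [12]. Our lower bounds need no measurement noise at all.

We borrow several ideas. That many competing samples can hide the best arm appears in [13]. Perturbing in only a fraction of rounds appears in [14]. Our acceptance probability is modeled on inverse gap weighting [15]. Lemma E.2 is an over-exploration bound in the spirit of [10].

## 2 Safe Linear Thompson Sampling with Dynamic Noise

### 2.1 Model assumptions

**Notation.** We write $\|x\|$ for the Euclidean norm and $|x|_t=(x^\top V_t^{-1}x)^{1/2}$ for the *width* of $x$, where $V_t$ is the Gram matrix below. The letters $K$ and $c$ denote large and small universal constants.

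**Assumption 1.** The noises $\xi_t,\zeta_t$ are centered and $R$-sub-Gaussian given the past and the current action.

**Assumption 2.** We have $\|\theta_\star\|,\|\mu_\star\|\le1$, and $\mathcal D_0$ lies in the unit ball. It is star-convex: $[0,1]x\subset\mathcal D_0$ for every $x\in\mathcal D_0$.

**Assumption 3.** The confidence radii are deterministic and satisfy $\beta/2\le\beta_t\le\beta$. Also $\beta\ge50$, $C\le1/4$ and $d\ge2$. We set $\kappa=\beta/C$.

In this normalization the radii of [1] are $\beta_t=R\sqrt{d\log(6Tt/\delta)}+1$. They vary by a factor of at most $\sqrt2$. With them, Algorithm 1 is safe with probability $1-\delta$ whatever the perturbations.

### 2.2 Algorithm description and discussion

> **Algorithm 1 (Safe-LTS with dynamic noise).** For $t=1,\dots,T$:
> 1. Set $V_t=I+\sum_{j<t}x_jx_j^\top$, $\ \hat\theta_t=V_t^{-1}\sum_{j<t}r_jx_j$ and $\hat\mu_t=V_t^{-1}\sum_{j<t}w_jx_j$.
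> 2. Set $\Gamma_t(x)=x^\top\hat\mu_t+\beta_t|x|_t$ and $\mathcal D_t^s=\{x\in\mathcal D_0:\Gamma_t(x)\le C\}$.
> 3. Draw $g_t$ uniformly from the sphere of radius $\sqrt d$, and set $\pi_t=V_t^{-1/2}g_t$.
> 4. Choose a *scale* $s_t>0$, and set $\tilde\theta_t=\hat\theta_t+s_t\pi_t$.
> 5. Play $x_t\in\arg\max_{x\in\mathcal D_t^s}x^\top\tilde\theta_t$.

Every nonzero rotation-invariant perturbation has this form. The choice in [1] corresponds to $s_t\asymp\kappa$. A *warm start* adds logged safe actions and their observations to the sums in step 1.

**Definition 2.1.** An *adaptive* rule chooses $s_t$ as any randomized function of the past, of $g_t$, and even of the true instance. An *oblivious* rule draws $(s_1,\dots,s_T)$ in advance, from a law that does not depend on the instance or the warm start. An oblivious rule is *constant* if, with probability at least $1/2$, all its scales lie in one fixed interval $[s,8s]$.

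Gaussian noise of any fixed variance is constant in this sense when $d\ge K\log T$.

**Definition 2.2.** A number $b\in[1,\beta]$ is an *error level* if, with probability at least $1-1/T$, the following event $E_t$ holds for every $t\le T$:
$$\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta,\qquad |x_\star^\top(\hat\theta_t-\theta_\star)|\le b|x_\star|_t,\qquad |x_\star^\top(\hat\mu_t-\mu_\star)|\le b|x_\star|_t .$$

If the noise is in fact $R_0$-sub-Gaussian with $R_0\le R$, then $b=R_0\sqrt{2d\log(2T)}+1$ is an error level for the radii of [1], by [2, Theorem 2]. For noiseless observations, $b=1$ is one.

**Two new rules -** Fix a round and $g_t$. Let $x(s)$ be the maximizer in step 5 at scale $s$, let $F(s)$ be its perturbed value, and let $y(s)=V_t^{-1/2}x(s)$. Put $s_-=8b/C$ and $s_+=16\kappa$. Draw $\sigma$ with $\log\sigma$ uniform on $[\log s_-,\log s_+]$. Set $s_t=\sigma$ with probability $q$ and $s_t=s_-$ otherwise, where
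$$\text{Rule O: }\ q=\frac1{2\sqrt d},\qquad\qquad \text{Rule A: }\ q=\frac12\min\Big\{1,\frac{s_+}{\sigma\sqrt T\,\|y(\sigma)\|}\Big\}.$$
Rule O is IID, so it changes only the noise distribution of [1]. Rule A solves at most two convex programs per round.

## 3 Regret Analysis

The proof in [1] uses convexity only to shrink $x_\star$ toward the origin. It therefore gives expected regret $O(\kappa d\sqrt{T\log T})$ on every star-convex set; Appendix C recalls the argument. Dynamic noise cannot improve this guarantee beyond logarithms.

**Theorem 3.1 (Star-convex sets).** *Let $T\ge2d$ and $d\ge K\log T$. There is a noiseless instance, whose action set is the union of a segment and a truncated cone, on which every adaptive rule satisfies*
$$R(T)\ge c\min\Big\{T,\ \frac{\beta d}{C}\sqrt{\frac T{\log T}}\Big\}$$
*with probability at least $1-1/T$.*

Convexity changes the answer.

**Theorem 3.2 (Convex sets, upper bound).** *Let $\mathcal D_0$ be convex and let $b$ be an error level. With or without a warm start,*
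$$\mathbb E R(T)\le\frac KC\,\big(bd+\beta d^{\alpha}\big)\sqrt T\,\log(1+T)\log\frac{2\beta}b,$$
*where $\alpha=3/4$ for Rule O and $\alpha=1/2$ for Rule A.*

**Theorem 3.3 (Convex sets, lower bound).** *Let $\ell=\log(d\kappa)$, $\min\{d,\kappa\}\ge K\ell^4$ and $16\le T\le c\,d\kappa^2/\ell^4$. There is a noiseless convex instance, with no warm start, on which every adaptive rule with scales $s_t\ge1$ has $R(T)\ge T/8$ with probability at least $1-1/T$.*

At the largest allowed $T$, this regret is of order $\kappa\sqrt{dT}/\ell^2$. So no such rule satisfies Theorem 3.2 with $\alpha<1/2$. The floor $s_t\ge1$ is about $\kappa$ times smaller than the scale of [1], and both of our rules respect it.

With a warm start we can drop the floor, treat long horizons, and separate the three classes of rules.

**Theorem 3.4 (Convex sets with a warm start).** *Let $T\ge d^3\kappa^4$ and $d\ge K\log T$. For every rule there is a noiseless convex instance, with at most $KT$ logged safe actions, on which*
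$$\mathbb E R(T)\ge c\,\frac{\beta d^\alpha}C\sqrt{\frac T{\log T}}.$$
*Here $\alpha=1/2$ for adaptive rules, $\alpha=3/4$ for oblivious rules and $\alpha=1$ for constant rules.*

### 3.1 Proof sketch: Expansion without optimism

Suppose $\mathcal D_0$ is convex. The origin is strictly feasible in step 5, so the Karush–Kuhn–Tucker conditions hold. They give a multiplier $\nu\ge0$ and a vector $\mathbf n$ with $\|\mathbf n\|\le1$ and $y(s)=\|y(s)\|\mathbf n$, such that
$$\phi:=\hat\theta_t+s\pi_t-\nu\big(\hat\mu_t+\beta_tV_t^{-1/2}\mathbf n\big)\quad\text{satisfies}\quad \max_{x\in\mathcal D_0}\phi^\top x=\phi^\top x(s)=F(s)-\nu C. \tag{1}$$

**Lemma 3.5 (Optimistic or aligned).** *Let $\mathcal D_0$ be convex, $x_\star\ne0$ and $u=V_t^{-1/2}x_\star/|x_\star|_t$. Suppose that $E_t$ holds, $u^\top g_t\ge1/2$ and $s\ge s_-$. Then either $F(s)\ge J$, or*
$$s<4\kappa\qquad\text{and}\qquad u^\top y(s)\ge\frac s{4\kappa}\|y(s)\|.$$

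*Proof.* Suppose $F(s)<J$. Taking $x=0$ in (1) gives $\nu\le F(s)/C\le1/C$. Taking $x=x_\star$, and using $x_\star^\top\mu_\star\le C$, gives
$$J+|x_\star|_t\big(s\,u^\top g_t-(1+\nu)b-\nu\beta_t\,u^\top\mathbf n\big)\le F(s)<J.$$
Hence $\nu\beta_t\,u^\top\mathbf n>s/2-2b/C\ge s/4$. Since $\nu\beta_t\le\kappa$, we get $1\ge u^\top\mathbf n>s/(4\kappa)$. ∎

In the second case the action reduces the width of $x_\star$. The total progress in that single direction is $O(\log T)$, compared with $O(d\log T)$ over all directions. Integrating over the scale turns this saving into Theorem 3.2.

The lower bounds use a high-dimensional ball of useless actions. A random perturbation favors the best point of the ball $\sqrt d$ times more than it favors one fixed direction of the same width. In Theorem 3.1, small perturbations cannot overcome the safety margin of the optimal action, and large ones are captured by the ball. In Theorem 3.3, the ball makes $\nu$ grow with $s$, so extra noise also raises the price of exploring.

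## 4 Comparison to State of the Art

### 4.1 The original noise and the linear decay

The noise of [1] has $s_tu^\top g_t\ge\beta_t(1+2/C)$ with probability at least $p$ for each unit vector $u$. Its heuristic multiplies this threshold by $1-t/T$.

Consider either choice with independent rotation-invariant perturbations. By Lemma A.1(a), each round $t\le T/2$ has $s_t\ge\kappa/\sqrt{8\log(2/p)}$ with probability at least $p/2$. So there are at least $pT/10$ such rounds, with probability bounded below in terms of $p$.

Lemma E.2 then gives expected regret $\Omega_p(\kappa d\sqrt T)$ for $T\ge10d^2\kappa^4/p$, on a convex set with no warm start. Thus Theorem 3.2 improves the regret itself, not only its analysis.

### 4.2 Comparison to inflated LUCB

The experiments of [1] suggest that sampling expands the safe set better than optimism does. The instance of Theorem 3.3 shows that the reverse can hold.

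Inflated LUCB maximizes $x^\top\hat\theta_t+(1+2/C)\beta_t|x|_t$ over $\mathcal D_t^s$. It is optimistic [6], so its regret in round $t$ is at most $4\kappa|x_t|_t$. By (9) below, its total regret on that instance is $O(\kappa\sqrt{T\ell})$. At the largest allowed $T$, every rule covered by Theorem 3.3 is worse by a factor $\widetilde\Omega(\sqrt d)$.

### 4.3 When the improvement is effective

Take the radii of [1] with $R\ge1$ and $\delta\le1/2$. Up to logarithms in $T$ and $\beta$, and in units of $\sqrt T/C$, the original bound is $Rd^{3/2}\sqrt{\log(1/\delta)}$. Rules O and A give, respectively,
$$R_0d^{3/2}+Rd^{5/4}\sqrt{\log(1/\delta)}\qquad\text{and}\qquad R_0d^{3/2}+Rd\sqrt{\log(1/\delta)}.$$
The gain is substantial when the noise bound $R$ is conservative or $\delta$ is very small. If $R_0=R$ and $\delta$ is polynomial in $1/T$, then $b\asymp\beta$, and Theorem 3.2 only recovers the order in [1]. Theorem 3.1 is tight in all of these regimes.

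## 5 Conclusion

Dynamic rotation-invariant noise cannot improve Safe-LTS on star-convex sets. On convex sets it reduces the cost of the safety radius from $\beta d$ to $\beta\sqrt d$, and no further. Two questions remain open here: whether the term $bd$ is necessary on convex sets, and whether the exponent $3/4$ is optimal for oblivious rules without a warm start.

## References

1. A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. arXiv:1911.02156.
2. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
3. M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
4. S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
5. A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. JMLR, 2025.
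6. S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. arXiv:2308.15006.
7. A. Gangrade, V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043.
8. A. Gangrade, T. Chen, V. Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694.
9. N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
10. P. Jaiswal, D. Pati, A. Bhattacharya, B. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.
11. M. Abeille, D. Janz, C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.
12. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
13. S. Agrawal, N. Goyal. Near-optimal regret bounds for Thompson sampling. JACM, 2017.
14. T. Jin, X. Yang, X. Xiao, P. Xu. Thompson sampling with less exploration is fast and optimal. ICML, 2023.
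15. N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
16. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.

## A Useful Results

**Lemma A.1.** *Let $g$ be uniform on the sphere of radius $\sqrt d$, and let $u$ be a unit vector.*

*(a) $\mathbb P(u^\top g\ge x)\le e^{-x^2/2}$ for $x\ge0$.*

*(b) For $M\succeq0$, $\mathbb P(g^\top Mg\ge\operatorname{tr}M/4)\ge3/16$. In particular, $\mathbb P(u^\top g\ge1/2)\ge3/32$.*

*(c) If $P$ is an orthogonal projection of rank at least $d/3$, then $\mathbb P(\|Pg\|<\sqrt d/2)\le e^{-d/200}$.*

Part (a) is the standard spherical cap bound. Part (b) is the Paley–Zygmund inequality, since $\mathbb E(u^\top g)^4\le3$ implies $\mathbb E(g^\top Mg)^2\le3(\operatorname{tr}M)^2$. Part (c) follows from [16, Lemma 2.2].

**The typical event.** Put $\iota=\sqrt{6\log T}$. In each round, Appendices B and D and Lemma E.1 use at most four unit vectors $u$ and one projection $P$ as in (c), all determined by the past. For $T\ge16$ and $d\ge K\log T$, a union bound shows that, with probability at least $1-1/T$, they satisfy $|u^\top g_t|\le\iota$ and $\|Pg_t\|\ge\sqrt d/2$ in every round. Those proofs are deterministic on this event. We take $K$ large enough that $\sqrt d\ge10^4\iota$.

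**Potentials.** Since $V_{T+1}\preceq(1+T)V_1$, the elliptical potential lemma [2, Lemma 11] gives
$$\sum_t|x_t|_t^2\le2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log(1+T). \tag{2}$$
For a fixed $v\ne0$, the Sherman–Morrison formula gives the first relation below. Telescoping $\log|v|_t^2$ gives the second:
$$|v|_{t+1}^2=|v|_t^2-\frac{(v^\top V_t^{-1}x_t)^2}{1+|x_t|_t^2},\qquad\sum_t\frac{(v^\top V_t^{-1}x_t)^2}{|v|_t^2}\le2\log(1+T). \tag{3}$$

**Noiseless instances.** Here $\hat\theta_t=(I-V_t^{-1})\theta_\star$. Hence $\|\hat\theta_t\|\le\|\theta_\star\|$ and $|x^\top(\hat\theta_t-\theta_\star)|\le|x|_t$, and likewise for $\mu_\star$. Thus
$$\Gamma_t(x)\ge x^\top\mu_\star+(\beta_t-1)|x|_t. \tag{4}$$
Every action played is therefore safe and has nonnegative regret.

## B Proof of Theorem 3.1

**The instance.** Let $k=d-2$ and write $x=(h,p,z)\in\mathbb R\times\mathbb R\times\mathbb R^k$. Let $\mathcal D_0=\mathcal H\cup\mathcal K$, where
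$$\mathcal H=\{(h,0,0):0\le h\le1\},\qquad\mathcal K=\{(0,p,z):\|z\|\le p\le1/\sqrt2\}.$$
Set $\mu_\star=2C(1,1,0)$ and $\theta_\star=\frac12(1+\epsilon,1,0)$, with
$$\epsilon=\frac\kappa{4\Phi_*},\qquad\Phi_*=\max\{2+\kappa,\ 5000\,\iota\sqrt T/d\}.$$
Then $\epsilon\le1/4$ and $J=(1+\epsilon)/4$.

The matrix $V_t$ is block diagonal, with blocks for $h$ and for $(p,z)$. Fix a round and write $s=s_t$, $\kappa_t=\beta_t/C$ and
$$m=1+\sum_{j<t}h_j^2,\qquad n=1+\sum_{j<t}p_j^2,\qquad Z=\sum_{j<t}p_jz_j,\qquad N=n+k.$$
Safety gives $p_j\le1/2$, so $N\le T$.

Let $v\neq0$ lie on a ray of $\mathcal H$ or $\mathcal K$. By (4), the point $\bar v=Cv/\Gamma_t(v)$ belongs to $\mathcal D_t^s$ and is the endpoint of that ray. Its width $Y$ satisfies
$$\frac1Y=\frac{v^\top\hat\mu_t}{C|v|_t}+\kappa_t .$$
On each block, $\hat\theta_t$ is proportional to $\hat\mu_t$. Hence $\bar v^\top\hat\theta_t$ equals $\frac14(1-\kappa_tY)$ on $\mathcal K$ and $\frac{1+\epsilon}4(1-\kappa_tY)$ on $\mathcal H$. We compare the perturbed values $f=\bar v^\top\tilde\theta_t$ of three endpoints.

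**The optimal ray.** For $v=(1,0,0)$,
$$\frac1{Y_H}=\frac{2(m-1)}{\sqrt m}+\kappa_t,\qquad f_H\le\frac{1+\epsilon}4(1-\kappa_tY_H)+s\iota Y_H .$$
With $\Phi=2\sqrt m+\kappa$, we have $\Phi/3\le1/Y_H\le\Phi$.

**The average past action in the cone.** Let $v_0=V_t(0,1,0)=(0,n,Z)$. It lies on a ray of $\mathcal K$, and satisfies $|v_0|_t=\sqrt n$ and $v_0^\top\hat\mu_t=2C(n-1)$. So
$$\frac1{Y_0}\ge2\sqrt n,\qquad f_0\ge\frac14-\Big(\frac{\kappa_t}4+s\iota\Big)Y_0.$$

**A point of the cone that follows the noise.** Let $v'=(0,N,Z)=v_0+k(0,1,0)$ and $\tau=\sqrt{kN/2}$. Then $|v'|_t\le\sqrt n+k\le3\tau$ and $0\le v'^\top\hat\mu_t\le2CN$.

The Schur complement $W=I+\sum_{j<t}z_jz_j^\top-ZZ^\top/n$ satisfies
$$|(0,0,z)|_t^2=z^\top W^{-1}z,\qquad\operatorname{tr}W\le N-\|Z\|^2/N.$$
At least $k/2$ eigenvalues of $W$ are at most $2\operatorname{tr}W/k$. Consider the vectors $(0,0,z)$ orthogonal to $\hat\mu_t$, with $z\perp Z$ and $z$ in the span of the corresponding eigenvectors. They form a space of dimension at least $d/3$.

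Apply Lemma A.1(c) to its image under $V_t^{-1/2}$. This gives a vector $\Delta$ in the space with
$$|\Delta|_t=1,\qquad\Delta^\top\pi_t\ge\sqrt d/2,\qquad\|\Delta\|^2\le2\operatorname{tr}W/k.$$
Put $v_1=v'+\tau\Delta$. It lies on a ray of $\mathcal K$, because $\|Z\|^2+\tau^2\|\Delta\|^2\le N^2$. Moreover, $|v_1|_t\le4\tau$ and
$$v_1^\top\pi_t\ge\tau\sqrt d/2-3\tau\iota\ge\tau\sqrt d/4.$$
By Cauchy–Schwarz, this also gives $|v_1|_t\ge\tau/4$. Since $v_1^\top\hat\mu_t=v'^\top\hat\mu_t$,
$$\kappa_t\le\frac1{Y_1}\le16\sqrt{\frac Nd}+\kappa_t,\qquad f_1\ge\frac14(1-\kappa_tY_1)+\frac{s\sqrt d}{16}Y_1>0. \tag{5}$$

**Lemma B.1.** *In every round, either $m=1$ or $\Phi\le5000\,\iota\sqrt N/d$.*

*Proof.* We use induction. As $N$ is nondecreasing, it suffices to consider a round that plays a nonzero point of $\mathcal H$. Since $f_1>0$, that point is the endpoint, and $f_H\ge\max\{f_0,f_1\}$. We claim that
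$$\sqrt d\,Y_1\le32\,\iota Y_H. \tag{6}$$
If $m=1$, then $\kappa_tY_H=1$, so $f_H\le s\iota Y_H$ and (6) follows from (5).

If $m>1$, the induction hypothesis gives $\Phi\le\Phi_*$. Hence $\kappa_tY_H\ge2\epsilon$, and
$$f_H\le\tfrac14+(s\iota-\kappa_t/8)Y_H.$$
It also gives $\sqrt N\ge2\sqrt d\,\Phi$. So $n\ge N/2$ and $Y_0\le Y_H/4$. Now $f_H\ge f_0$ forces $\kappa_t\le20s\iota$. By (5), $f_1\ge\frac14+s\sqrt d\,Y_1/32$, and $f_H\ge f_1$ yields (6).

Combining (5) and (6) gives $1/Y_H\le512\,\iota\sqrt N/d+\kappa_t/2$. Since $\kappa_t\le1/Y_H$, we obtain $\Phi\le3/Y_H\le3072\,\iota\sqrt N/d$. The play at most doubles $m$, so it multiplies $\Phi$ by at most $\sqrt2$. ∎

Thus $\Phi\le\Phi_*$ and $\kappa_tY_H\ge2\epsilon$ in every round. An action in $\mathcal K$ earns at most $1/4$. For an action in $\mathcal H$, (4) gives $\frac12-h\ge\kappa_tY_H/4\ge\epsilon/2$. In both cases the regret is at least $\epsilon/4$. Hence $R(T)\ge\kappa T/(16\Phi_*)$, which proves the theorem. ∎

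## C Proof of Theorem 3.2

Fix a round in which $E_t$ holds, and let $\mathbb E_t$ denote expectation given the past. Put $y_t=V_t^{-1/2}x_t$, $\mathcal L=\log(s_+/s_-)=\log(2\beta/b)$ and $M=\mathbb E_t\|y(s_-)\|$. Since $q\le1/2$, we have $M\le2\,\mathbb E_t\|y_t\|$. Define
$$X=\mathbf 1\{u^\top g_t\ge\tfrac12,\ F(\sigma)<J\}\,\frac{\sigma\|y(\sigma)\|}{s_+}.$$
Set $X=0$ if $E_t$ fails or $x_\star=0$. Lemma 3.5 gives $X\le|u^\top y(\sigma)|$. As in [1, 3], split the regret as
$$J-x_t^\top\theta_\star=\underbrace{J-F(s_t)}_{\text{Term I}}+\underbrace{x_t^\top(\tilde\theta_t-\theta_\star)}_{\text{Term II}}.$$

### C.1 Bounding Term I

The function $F$ is convex, and $F'(s)=g_t^\top y(s)\le\sqrt d\|y(s)\|$ almost everywhere. Suppose $u^\top g_t\ge1/2$. Then $F(s_+)\ge J$ by Lemma 3.5. Integrating from $s_-$ to the first scale at which $F\ge J$ gives
$$J-F(s_-)\le\sqrt d\int_{s_-}^{s_+}\mathbf 1\{F(s)<J\}\|y(s)\|\,ds=\sqrt d\,s_+\mathcal L\;\mathbb E_t[X\mid g_t].$$
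Also $F(s_-)-F(0)\le s_-\sqrt d\|y(s_-)\|$. The value $F(0)$ does not depend on $g_t$, so Lemma A.1(b) yields
$$J-F(0)\le\tfrac{32}3\sqrt d\,\big(s_-M+s_+\mathcal L\,\mathbb E_tX\big). \tag{7}$$
This also holds when $x_\star=0$, because $F(0)\ge0$.

Let $\bar x=\mathbb E_tx(s_-)$. It belongs to the convex set $\mathcal D_t^s$, and $|\bar x|_t\le M$. Jensen's inequality gives $\mathbb E_tF(s_-)\ge F(0)$, so $\bar x^\top\hat\theta_t\ge F(0)-s_-\sqrt dM$. Finally, $F(s_t)\ge\bar x^\top\hat\theta_t-s_+|\bar x^\top\pi_t|$ and $\mathbb E_t|\bar x^\top\pi_t|\le|\bar x|_t$. Therefore
$$F(0)-\mathbb E_tF(s_t)\le(s_-\sqrt d+s_+)M. \tag{8}$$

### C.2 Bounding Term II

Term II is at most $(\beta+s_t\sqrt d)\|y_t\|$. Moreover,
$$\mathbb E_t[s_t\|y_t\|]\le s_-M+\mathbb E_t[q\sigma\|y(\sigma)\|].$$

### C.3 Overall Regret Bound

Rounds in which $E_t$ fails contribute at most $2$ in total. Put $\Lambda=\log(1+T)$. Adding the bounds above and using (2),
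$$\mathbb ER(T)\le2+K(s_-\sqrt d+s_+)\sqrt{dT\Lambda}+K\sqrt d\sum_t\mathbb E\big[s_+\mathcal LX+q\sigma\|y(\sigma)\|\big].$$
The action $x(\sigma)$ is played with probability $q$. So (3) with $v=x_\star$, and (2), give
$$\sum_t\mathbb E[qX^2]\le2\Lambda,\qquad\sum_t\mathbb E[q\|y(\sigma)\|^2]\le2d\Lambda.$$

For Rule O, Cauchy–Schwarz gives
$$\sum_t\mathbb EX\le2d^{1/4}\sqrt{T\Lambda},\qquad\sum_t\mathbb E[q\sigma\|y(\sigma)\|]\le s_+d^{1/4}\sqrt{T\Lambda}.$$

For Rule A, $q\sigma\|y(\sigma)\|\le s_+/(2\sqrt T)$. If $X>T^{-1/2}$, then $q=1/(2\sqrt TX)$. Hence $X\le T^{-1/2}+2\sqrt T\,qX^2$ always, and $\sum_t\mathbb EX\le(1+4\Lambda)\sqrt T$.

Substituting $s_-=8b/C$ and $s_+=16\beta/C$ proves both claims. ∎

**The bound of [1] on star-convex sets.** Take $s_t=6\kappa$. On $E_t$, the point $x_\star/(1+2\kappa|x_\star|_t)$ belongs to $\mathcal D_t^s$. Its perturbed value is at least $J$ whenever $u^\top g_t\ge1/2$. As in (7), $J-F(0)\le K\kappa\sqrt d\,\mathbb E_t\|y_t\|$. Also $\mathbb E_tF(s_t)\ge F(0)$. Adding Term II and using (2) gives $\mathbb ER(T)\le K\kappa d\sqrt{T\Lambda}$.

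## D Proof of Theorem 3.3

**The instance.** Let $A=16000$, $\rho=A\ell/(\kappa\sqrt d)$ and
$$\mathcal D_0=\big\{(p,h,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}:\ 0\le p\le\tfrac35,\ \ |h|\le\tfrac12,\ \ \|z\|\le\rho\log(1+\kappa p)\big\}.$$
This set is convex. Let $e_p,e_h$ be the first two coordinate vectors. Set $\mu_\star=2Ce_p$ and $\theta_\star=(e_p+e_h)/2$, so that $J=1/2$.

Take $c=A^{-2}$ and $K\ge A^2$ sufficiently large. Then $\rho\le1/\kappa$ and $\iota\le\sqrt{12\ell}$. Every action has $\|z\|\le\rho\ell\le1/\kappa$ and $T\|z\|^2\le1$. In particular, the $z$-block of $V_t$ is at most $2I$. Hadamard's inequality and (2) give, for any sequence of actions,
$$\sum_t|x_t|_t^2\le4\log(1+T)+2\le10\ell. \tag{9}$$

Let $\Pi=\operatorname{span}(e_p,e_h)$. On the typical event, the projections of $g_t$ onto the two planes $V_t^{\pm1/2}\Pi$ have length at most $\sqrt2\iota$. So $|v^\top\pi_t|\le\sqrt2\iota|v|_t$ for all $v\in\Pi$. Since $g_t=V_t^{1/2}\pi_t$, the $z$-part of $\pi_t$ satisfies
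$$2\|\pi_{t,z}\|^2\ge\operatorname{dist}(g_t,V_t^{1/2}\Pi)^2\ge d-2\iota^2.$$
Hence $\|\pi_{t,z}\|\ge\sqrt d/2$.

We prove by induction that $|e_h|_t^2\ge24/25$ in every round. Assume this through round $t$, and write $s=s_t$.

**The estimated safe set is narrow.** Let $x=(p,h,z)\in\mathcal D_t^s$. By (4), $p\le1/2$ and $|x|_t\le3/\kappa$. Write
$$h=x^\top V_t^{-1}e_h+x^\top(I-V_t^{-1})e_h.$$
Since $\|(I-V_t^{-1})e_h\|^2\le1-|e_h|_t^2$, we get $|h|\le3/\kappa+\|x\|/5$. Using $\|x\|\le1$ and $\|x\|\le p+|h|+1/\kappa$ in turn,
$$|h|\le\tfrac14,\qquad|h|\le p/4+4/\kappa. \tag{10}$$
In particular, the regret in this round is at least $1/8$.

**The multiplier is large.** Apply (1) to $x_t=(p_t,h_t,z_t)$. As $|h_t|<1/2$, we have $\phi_h=0$. The coordinate $p_t<3/5$ maximizes $\phi_pp+\|\phi_z\|\rho\log(1+\kappa p)$, so the right derivative there is nonpositive. With $v=(p_t+1/\kappa,\,h_t,\,0)$, this reads
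$$\rho\|\phi_z\|\le-\phi^\top v. \tag{11}$$
We have $|v|_t\le|x_t|_t+\|v-x_t\|\le5/\kappa$, and (10) gives $v^\top\theta_\star\ge-2/\kappa$. Hence
$$v^\top\hat\theta_t\ge-7/\kappa,\qquad|v^\top\pi_t|\le8\iota/\kappa,\qquad\Gamma_t(v)\le7C.$$
So the right side of (11) is at most $(7+8s\iota)/\kappa+7\nu C$.

On the left, $\|\phi_z\|\ge s\sqrt d/2-1-2\nu\beta$. So the left side is at least $sA\ell/(2\kappa)-1/\kappa-2\nu C$. Using $s\ge1$,
$$9\nu\beta\ge s(A\ell/2-16\iota)\ge sA\ell/4,\qquad\text{and so}\qquad\nu\beta_t\ge sA\ell/72 .$$

**The direction $e_h$ is barely measured.** The equation $\phi_h=0$ gives
$$|e_h^\top V_t^{-1/2}\mathbf n|\le\frac{1+\sqrt2s\iota+2C\nu}{\nu\beta_t}\le\frac{144\,\iota}{A\ell}+\frac4\kappa\le\frac1{16\sqrt\ell}.$$
Since $V_t^{-1/2}x_t=|x_t|_t\mathbf n$, relations (3) and (9) yield
$$1-|e_h|_{t+1}^2\le\frac1{256\,\ell}\sum_{j\le t}|x_j|_j^2\le\frac{10}{256}<\frac1{25}.$$
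This completes the induction, and $R(T)\ge T/8$. ∎

## E Proof of Theorem 3.4

One instance punishes rules that rarely use large scales, and another punishes rules that use them often. Put $s_\circ=\kappa/(4000\,\iota)$.

**Lemma E.1.** *Let $d\kappa^2\le N\le T$ and $d\ge K\log T$. There is a noiseless convex instance, with at most $200T$ logged safe actions, on which every adaptive rule satisfies the following with probability at least $1-1/T$. If at most $N$ rounds have $s_t>s_\circ$, then*
$$R(T)\ge c\,\kappa T\sqrt{d/(N\log T)}.$$

*Proof.* Put
$$a=\frac1{4\sqrt T},\qquad\rho=\frac1{4\sqrt N},\qquad\omega=\frac{\rho\sqrt d}{8\iota},\qquad\epsilon=\frac{\kappa\omega}{200}.$$
Then $a\le\rho\le\omega\le1$ and $\epsilon\le1/6400$. Write $x=(p,h,f,z)$ with $z\in\mathbb R^{d-3}$, and let
$$\mathcal D_0=\{p,h,f\ge0,\ \ p+h+f\le\tfrac34,\ \ \|z\|\le\rho f\}.$$
Set $\mu_\star=2C(1,1,1,0)$ and $\theta_\star=\frac12(1,1+\epsilon,1-\epsilon,0)$, so that $J=(1+\epsilon)/4$. Log actions of length at most $1/2$ on the first three axes so that
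$$V_1=\operatorname{diag}(a^{-2},\omega^{-2},\rho^{-2},1,\dots,1).$$

We show by induction that $V_t\preceq2V_1$. Assume this in round $t$, and put $m=s_t\iota\omega$. On the typical event, the first three coordinates of $\pi_t$ are at most $\iota a$, $\iota\omega$ and $\iota\rho$ in absolute value. Since
$$d=\pi_t^\top V_t\pi_t\le2(3\iota^2+\|\pi_{t,z}\|^2),$$
we have $\sqrt d/2\le\|\pi_{t,z}\|\le\sqrt d$.

Let $\vartheta=\theta_\star+s_t\pi_t$ and $v=(0,0,1,\rho\,\pi_{t,z}/\|\pi_{t,z}\|)$. Then
$$\vartheta_p\ge\tfrac12-m,\qquad\vartheta_h\le\tfrac{1+\epsilon}2+m,\qquad\tfrac{1-\epsilon}2+3m\le\vartheta^\top v\le\tfrac{1-\epsilon}2+9m. \tag{12}$$
The point $v/3$ has width at most $\rho\le1/(4\kappa\sqrt d)$. It therefore lies in $\mathcal D_t^s$ and has perturbed value at least $1/8$. So $\nu:=x_t^\top\tilde\theta_t/C\ge1/(8C)$.

Let $x'$ be $(p_t+h_t+f_t)$ times whichever of $e_p$ and $v$ is better under $\vartheta$, taking $e_p$ in a tie. It has the same true cost as $x_t$, and $|x'|_1\le\rho$. By (12), $\vartheta^\top(x_t-x')\le\epsilon h_t$. If $s_t\le s_\circ$, then $m\le\epsilon/20$, so $e_p$ is chosen and $|x'|_1\le a$.

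By (4), $Cx'/\Gamma_t(x')\in\mathcal D_t^s$. Hence $x'^\top\tilde\theta_t\le\nu\Gamma_t(x')$, whereas $x_t^\top\tilde\theta_t\ge\nu\Gamma_t(x_t)$. Subtracting and bounding the estimation errors,
$$\nu\beta_t\big(|x_t|_t-|x'|_t\big)\le\epsilon h_t+(1+\nu)\big(|x_t|_t+|x'|_t\big).$$
Here $(1+\nu)/(\nu\beta_t)\le6/\beta\le1/8$. Also $\epsilon h_t/(\nu\beta_t)\le0.08\,\omega h_t\le|x_t|_t/8$. Thus $|x_t|_t\le\frac32|x'|_t$, and so $|x_t|_1^2\le\frac92|x'|_1^2$.

It follows that $\sum_{j\le t}|x_j|_1^2\le\frac92(Ta^2+N\rho^2)<1$. This implies $V_{t+1}\preceq2V_1$ and completes the induction.

Finally, $h_t\le|x_t|_1/\omega\le3\rho/\omega\le1/4$. So every round has regret at least $\epsilon/4-\epsilon h_t/2\ge\epsilon/8$. ∎

**Lemma E.2.** *Let $0<\bar s\le\kappa$ and $N\ge d^2\kappa^4$. There is a noiseless convex instance, with no warm start, with the following property. Every deterministic schedule with at least $N$ scales $s_t\ge\bar s$ has $\mathbb ER(T)\ge c\,\bar sd\sqrt N$.*

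*Proof.* Let $\mathcal D_0$ be the ball of radius $1/\kappa$. Let $\mu_\star=0$ and $\theta_\star=\vartheta e_1$, where $\vartheta=\bar s\kappa d/(16\sqrt N)\le1$. Then $\mathcal D_t^s=\mathcal D_0$, $J=\vartheta/\kappa$, and $x_t$ points along $\tilde\theta_t$.

Let $\perp$ denote the part orthogonal to $e_1$. The regret in round $t$ is at least $J\kappa^2\|x_t^\perp\|^2/2$. Suppose that $R(t-1)\le JN$ and $s_t\ge\bar s$. Then $\sum_{i\ge2}(V_t)_{ii}\le3N/\kappa^2$, and so
$$\mathbb E_t\|\pi_t^\perp\|^2\ge\sum_{i\ge2}\frac1{(V_t)_{ii}}\ge\frac{\kappa^2d^2}{12N}.$$
By Lemma A.1(b) and symmetry, with probability at least $3/32$ we have both $s_t\|\pi_t^\perp\|\ge2\vartheta$ and $e_1^\top\pi_t\le0$. Since $\|\hat\theta_t\|\le\vartheta$, this gives $e_1^\top\tilde\theta_t\le\vartheta\le\|\tilde\theta_t^\perp\|$. The round then has regret at least $J/4$.

Hence $\mathbb ER(T)\ge\frac3{128}JN\,\mathbb P(R(T)\le JN)$. Also $\mathbb ER(T)\ge JN\,\mathbb P(R(T)>JN)$. One of these two probabilities is at least $1/2$, and $JN=\bar sd\sqrt N/16$. ∎

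**Completing the proof.**

- *Adaptive rules.* Apply Lemma E.1 with $N=T$.
- *Oblivious rules.* Put $N=T/\sqrt d$. If, with probability at least $1/2$, at most $N$ scales exceed $s_\circ$, apply Lemma E.1. Otherwise, condition on the schedule and apply Lemma E.2 with $\bar s=s_\circ$. Both cases give $c\kappa d^{3/4}\sqrt{T/\log T}$.
- *Constant rules.* Let $[s,8s]$ be the interval in Definition 2.1. If $8s\le s_\circ$, apply Lemma E.1 with $N=T/d$. Otherwise, condition on the schedule and apply Lemma E.2 with $\bar s=s_\circ/8$ and $N=T$. Both cases give $c\kappa d\sqrt{T/\log T}$.

In each case, $T\ge d^3\kappa^4$ ensures the required lower bound on $N$. ∎
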